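# Maximizing a Monotone Submodular Function subject to a Matroid Constraint: How Far beyond 1 − 1/e?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monotone submodular function on $n$ elements, given by a value oracle, and let $(N,\mathcal I)$ be a matroid, given by a membership oracle. Calinescu, Chekuri, Pál and Vondrák obtained a $(1-1/e)$-approximation for $\max_{S\in\mathcal I}f(S)$, first for sums of weighted rank functions and later for all such $f$. We determine the cost of exceeding this ratio. For every $0<\epsilon\le 1/e$ we give a randomized $(1-1/e+\epsilon)$-approximation with running time $n^{O(1)}\exp(O(\epsilon^2n))$. When $\epsilon^2n$ exceeds an absolute constant, $\exp(\Omega(\epsilon^2n))$ value queries are necessary, even for a uniform matroid. Hence the best ratio attainable in randomized polynomial time in this oracle model is $1-1/e+\Theta(\sqrt{\log n/n})$.

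## 1 Introduction

Let $N$ be a set of $n$ elements and let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$. Let $\mathcal M=(N,\mathcal I)$ be a matroid of rank $k$. We have a value oracle for $f$ and a membership oracle for $\mathcal M$, and we want an independent set whose value is close to $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$.

**The ratio $1-1/e$:** The greedy algorithm achieves $1/2$ [8]. The main theorem of Calinescu, Chekuri, Pál and Vondrák [3] gives $1-1/e$ when $f$ is a sum of weighted matroid rank functions. The continuous greedy algorithm extends this to every monotone submodular function [18, 4]. The same ratio, up to an arbitrarily small loss, has since been obtained by local search [7], deterministically [2], by a Poisson swap process [10], and with nearly linearly many queries [17]. No larger constant is possible with polynomially many value queries [15]. The same holds for explicit coverage functions in polynomial time, unless $P=NP$ [5].

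**Larger ratios for restricted instances:** Better guarantees are known for functions of bounded curvature [16], for sums of rank functions in terms of their rank and girth [11], and for constraint polytopes of high density [6]. Each of these needs an assumption on the instance.

**Larger ratios for all instances:** Call the amount by which a ratio exceeds $1-1/e$ its *surplus*. For an arbitrary function and matroid, the best guarantee we know of comes from partial enumeration (see [15, 7]). Guessing $s$ elements of an optimal solution gives a surplus of order $s/k$. Since $k$ can be of order $n$, this guarantees a surplus of order $1/n$ in polynomial time, and a surplus $\epsilon$ in time $n^{O(1)}\exp(O(\epsilon n\log(1/\epsilon)))$. For uniform matroids the method of [6] has surplus of order $k/n$. In that special case the better of the two bounds is of order $n^{-1/2}$ for the worst $k$.

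How large a surplus can be guaranteed on every instance with $n$ elements? The next two theorems answer this up to a constant factor, for all running times from polynomial to exponential.

**Theorem 1.** *There is a randomized algorithm that, given $f$, $\mathcal M$ and $0<\epsilon\le1/e$, runs in time $n^{O(1)}\exp(O(\epsilon^2n))$ and returns $S\in\mathcal I$ such that, with probability at least $1-2^{-n}$,*
$$f(S)\ge(1-1/e+\epsilon)\,\mathrm{OPT}.$$

**Theorem 2.** *Let $0<\epsilon\le 1/e$, and consider a randomized algorithm that makes at most $Q$ value queries on instances with $n$ elements. There are a monotone submodular function and a uniform matroid on $n$ elements for which it attains ratio $1-1/e+\epsilon$ with probability at most $(Q+1)\exp(1-\epsilon^2n/25)$.*

Taking $\epsilon$ to be a constant multiple of $\sqrt{\ln n/n}$ gives the following.

**Corollary 1.** *For every constant $c>0$, the ratio $\min\{1,\,1-1/e+c\sqrt{\ln n/n}\}$ is attainable in randomized polynomial time. Every algorithm with polynomially many value queries has worst-case expected ratio at most $1-1/e+O(\sqrt{\ln n/n})$ over all monotone submodular functions and matroids.*

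A weighted rank function can be evaluated greedily from a membership oracle, so Theorem 1 covers all instances of the main theorem of [3]. Theorem 2 concerns general monotone submodular functions, and we do not claim it for that subclass. The constants hidden in Theorem 1 are absolute but very large.

**Techniques:** The algorithm has two phases. The first is a short run of continuous greedy with modified weights. It earns the surplus by itself if a constant part of the optimum comes from elements of small marginal value. As in [6], the gain comes from the factor $1/(1-y_j)$ between a partial derivative and an expected marginal value.

The second phase is a random walk on bases. Its form, with single swaps at rate $1/t$ analyzed through the multilinear extension at $t\mathbf 1_S$, is due to Ganz Rozenman, Kulik, Schwartz and Singh [10]. The walk gains whenever its current base contains optimal elements that are still valuable. We choose the swap rates by a convex program with two features.

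- A logarithmic term, as in proportional fairness [13], gives optimal elements a chance to enter without displacing one another.
- The inequalities that define the extension $f^*$ studied in [3], imposed on many sampled sets, keep those elements valuable after they enter.

We analyze a hypothetical walk in which additional optimal elements are planted. The real walk imitates it with probability $n^{-O(1)}\exp(-O(\epsilon^2n))$. Relying on a sample that happens to hit the optimum is familiar from monotone local search [9]. Here the algorithm never has to guess which of the sampled elements are optimal.

Theorem 2 is a quantitative form of the construction of Nemhauser and Wolsey [15]; see also [14]. The main contribution is Theorem 1.

### 1.1 Preliminaries

We write $f_A(j)=f(A+j)-f(A)$ and $w(A)=\sum_{j\in A}w_j$, and $\vee$ denotes the coordinatewise maximum. Function values are rationals of polynomial length. We delete the loops of $\mathcal M$, assume $\mathrm{OPT}>0$, and fix an optimal base $O$.

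For $y\in[0,1]^N$, the random set $R(y)$ contains each $j$ independently with probability $y_j$. The multilinear extension of $f$ is $F(y)=\mathbf E f(R(y))$. If $G$ is the multilinear extension of any monotone submodular function $g$, then $\nabla G$ is nonnegative and nonincreasing in every coordinate. Therefore
$$\langle\nabla G(z),z-y\rangle\le G(z)-G(y)\le\langle\nabla G(y),z-y\rangle\qquad(y\le z).\tag{1}$$
Applying this to $y$ and $y\vee\mathbf 1_O$ gives
$$\sum_{j\in O}(1-y_j)\,\partial_jG(y)\ge g(O)-G(y).\tag{2}$$
Suppose that $y_j=0$, and that $y'$ arises from $y$ by setting coordinate $i\ne j$ to $0$ and then coordinate $j$ to $s$. Then
$$G(y')-G(y)\ge s\,\partial_jG(y)-y_i\,\partial_iG(y).\tag{3}$$

We use three known results.

- *Exchange* [1]. For every base $S$ there is a bijection $\pi:O\to S$ that fixes $O\cap S$ and makes $S-\pi(j)+j$ a base for all $j\in O$. We fix one such $\pi$ for each $S$.
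- *Rounding* [4]. Given $y$ in the base polytope of $\mathcal M$, randomized pipage rounding returns in polynomial time an independent set of expected value at least $F(y)$.
- *Frank–Wolfe* [12]. Let $\Phi$ be concave with $H$-Lipschitz gradient on a polytope $\mathcal Q$ of diameter $d$. With $O(1+Hd^2/\zeta)$ linear optimizations over $\mathcal Q$, one finds $q\in\mathcal Q$ such that $\langle\nabla\Phi(q),q'-q\rangle\le\zeta$ for all $q'\in\mathcal Q$.

**Parameters:** Put
$$\tau=10^{-4},\quad K=\frac{3000}{\tau^2},\quad \rho=K\epsilon,\quad \beta=\frac{\epsilon}{n\rho^2},\quad L=\Big\lceil\frac{2\rho}{\beta}\Big\rceil=\lceil 2K^3\epsilon^2n\rceil,\quad \delta=\frac{\tau^2}{n^6}.$$
If $n$ is bounded or $\epsilon>\tau/K$, exhaustive search proves Theorem 1. If $\epsilon<1/n$, we may increase it to $1/n$. So in Sections 2–4 we assume that $n$ is large and $1/n\le\epsilon\le\tau/K$. In particular $\rho\le\tau$, $30\epsilon\le\tau^2$, and every $O(n^{-2})$ term is smaller than $\epsilon$.

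Let $M=\max_jf(\{j\})$, so that $M\le\mathrm{OPT}\le nM$. The algorithm tries all $v=M(1+s/n^2)$ with $s=0,\dots,n^3$ and keeps the best set found. It abandons a run if a linear program is infeasible. We analyze a value with $(1-n^{-2})\mathrm{OPT}\le v\le\mathrm{OPT}$, and scale $f$ so that $v=1$. Then $1\le f(O)\le2$, and all marginal values lie in $[0,2]$.

To *estimate* an expected marginal value means to average $n^{10}$ fresh samples. By Hoeffding's inequality the error is at most $n^{-4}$, except with probability $2e^{-n^2/2}$. We call such an estimate *accurate*.

## 2 The Fractional Phase

Let $m_j(y)=\mathbf E f_{R(y)}(j)=(1-y_j)\,\partial_jF(y)$. This quantity is nonincreasing in $y$.

> Algorithm **FractionalPhase:**
> 1. Set $y\leftarrow0$.
> 2. Repeat $\tau/\delta$ times: estimate each $m_j(y)$ by $\hat m_j$, find a base $B$ maximizing $\sum_{j\in B}(\hat m_j+\rho\min\{\hat m_j,\beta\})$, and set $y\leftarrow y+\delta\mathbf 1_B$.
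> 3. Output $y^0=y$ and estimates $\hat m_j$ of $m_j(y^0)$.

From now on $m_j$ without an argument means $m_j(y^0)$. Define
$$W=\max_{I\in\mathcal I}m(I),\qquad O'=\{j\in O:m_j\ge\beta\},\qquad \mu=m(O\setminus O').$$

**Lemma 1.** *With probability at least $1-e^{-n}$ all estimates of this phase are accurate. In that case*
$$F(y^0)\ge\tau W-2\epsilon\qquad\text{and}\qquad F(y^0)\ge(1-e^{-\tau})(1+\rho\mu)-2\epsilon .$$

*Proof.* The first claim is a union bound. Put $c_j(y)=m_j(y)+\rho\min\{m_j(y),\beta\}$. Then
$$\partial_jF(y)\ge(1+y_j)\,m_j(y)\ge c_j(y)-\beta(\rho-y_j)^+.$$
The second derivatives of $F$ have absolute value at most $2$. So for every $I\in\mathcal I$, an iteration increases $F$ by at least
$$\delta\sum_{j\in I}c_j(y)-\delta\beta\sum_{j\in B}(\rho-y_j)^+-O(\delta n^{-2}).$$
The coordinate $y_j$ grows by $\delta$ each time $j\in B$. Over the whole phase, the middle terms therefore cost at most $\beta n(\rho^2/2+\rho\delta)\le\epsilon$.

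If $I$ attains $W$, then $\sum_{j\in I}c_j(y)\ge W$ throughout, which gives the first inequality. For $I=O$, (2) gives $\sum_{j\in O}c_j(y)\ge1+\rho\mu-F(y)$. Hence
$$1+\rho\mu-F(y^0)\le(1-\delta)^{\tau/\delta}(1+\rho\mu)+2\epsilon,$$
which gives the second. ∎

In Sections 3 and 4 we fix an outcome of this phase in which all estimates are accurate.

## 3 The Swap Framework

Let $g(X)=\mathbf E f(R(y^0)\cup X)$, and let $G$ be its multilinear extension. The function $g$ is monotone and submodular, and
$$g(O)\ge1,\qquad G(0)=F(y^0),\qquad \nabla G(0)=m.$$
The walk maintains a level $t$, a base $S$, and a set $\Pi\subseteq S$ of *recent* elements. Write $w=\nabla G(t\mathbf 1_S)$, so that $0\le w\le m$. Each step begins by computing estimates $\hat w$ of $w$. It also draws a fresh pool $\mathcal A$ of $n^5\tau^{-L}$ independent copies of $R(y^0)\cup R(t\mathbf 1_S)$, where the two random sets are independent.

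**Flows:** A *pair* is $(i,j)$ with $i\in S$ and either $j=i$, or $j\notin S$ and $S-i+j$ a base. A *flow* assigns numbers $q_{ij}\ge0$ to the pairs, with $\sum_jq_{ij}=1$ for every $i\in S$. Put $x_j=\sum_iq_{ij}$, and note that $x(N)=k$. Let $\mathcal Q$ be the polytope of flows satisfying
$$f(A)+\sum_jx_jf_A(j)\ge1\qquad\text{for all }A\in\mathcal A,\tag{4}$$
$$\langle\hat m,x\rangle\le\max_{I\in\mathcal I}\hat m(I).\tag{5}$$
Let $q^O$ be the flow with value $1$ on each pair $(\pi(j),j)$, $j\in O$. It has $x=\mathbf 1_O$, so $q^O\in\mathcal Q$.

**Cheap pairs:** Let $\sigma_i=2$ for $i\in\Pi$, and $\sigma_i=1$ for $i\in S\setminus\Pi$. A pair $(i,j)$ is *cheap* if $j\notin S$ and $\sigma_i\hat w_i\le\frac98\hat w_j$. Let $u_j$ be the total flow on cheap pairs with second entry $j$, and set
$$\Phi(q)=\langle\hat w,x\rangle+\frac{\epsilon}{n}\sum_{j\in N}\ln(u_j+n^{-2}).$$
The diameter of $\mathcal Q$ and the Lipschitz constant of $\nabla\Phi$ are polynomial in $n$. So in time polynomial in $n$ and $|\mathcal A|$, the Frank–Wolfe method finds $q\in\mathcal Q$ with
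$$\langle\nabla\Phi(q),q'-q\rangle\le n^{-4}\qquad\text{for all }q'\in\mathcal Q.\tag{6}$$

> Algorithm **SwapWalk:**
> 1. Let $S$ be any base, and set $\Pi\leftarrow\emptyset$.
> 2. For $t=n^{-2},\,n^{-2}+\delta,\,\dots,\,1-\tau-\delta$:
>    - Compute $\hat w$, draw $\mathcal A$, and find $q\in\mathcal Q$ satisfying (6).
>    - Select at most one pair, taking $(i,j)$ with $j\ne i$ with probability $p_{ij}=\delta q_{ij}/t$.
>    - If $(i,j)$ is selected, set $S\leftarrow S-i+j$. If also $t\ge\tau$, set $\Pi\leftarrow(\Pi\setminus\{i\})+j$.
> 3. Round $y^0+(1-\tau)\mathbf 1_S$ and output the result.

The probabilities $p_{ij}$ sum to at most $\delta n^3\le1/4$. The final vector is a convex combination of bases. By monotonicity, the expected value of the output given the final $S$ is at least
$$F(y^0+(1-\tau)\mathbf 1_S)\ge G((1-\tau)\mathbf 1_S).\tag{7}$$

For the analysis, define in each step
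$$J=\{j\in O'\setminus S:(\pi(j),j)\text{ is cheap}\},\qquad \Gamma=\sum_{j\in J}\frac1{u_j+n^{-2}}.$$

**Lemma 2.** *Condition on any history before a step. With probability at least $1-e^{-n}$, the estimates $\hat w$ are accurate and the following hold.*

*(i) $\langle w,x\rangle\ge w(O)-\epsilon+\epsilon\Gamma/n-O(n^{-3})$.*

*(ii) If $T\subseteq S$ satisfies $t^{|T|}\ge\tau^L$, and $z=t\mathbf 1_S\vee\mathbf 1_T$, then $\sum_{j\notin T}x_j\,\partial_jG(z)\ge1-G(z)-n^{-2}$.*

*Proof.* For (i), take $q'=q^O$ in (6). The flow $q^O$ has $u_j=1$ for all $j\in J$, and the flow $q$ has $\sum_ju_j/(u_j+n^{-2})\le n$. This gives (i) with $\hat w$ in place of $w$. If the estimates are accurate, replacing $\hat w$ by $w$ costs $O(n^{-3})$.

For (ii), each vector $x\in\mathbb R^N$ determines the family of all sets $A\subseteq N$ for which the inequality in (4) fails. There are $2^{O(n^2)}$ such families, because $2^n$ affine functions on $\mathbb R^n$ have at most that many sign patterns. The pool misses a fixed family of probability at least $n^{-2}\tau^L$ with probability at most $e^{-n^3}$. So, except with probability $2^{O(n^2)}e^{-n^3}$, the computed $x$ violates the inequality for $A=R(y^0)\cup R(t\mathbf 1_S)$ with probability less than $n^{-2}\tau^L$.

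Now condition this random set on $T\subseteq R(t\mathbf 1_S)$, an event of probability at least $\tau^L$. The set $A$ is then distributed as $R(y^0)\cup R(z)$, and it violates the inequality with probability at most $n^{-2}$. The left side of (4) is always nonnegative, so its expectation is at least $1-n^{-2}$. That expectation equals $G(z)+\sum_jx_j(1-z_j)\,\partial_jG(z)$, and (ii) follows. ∎

We call a step *good* if the conclusions of Lemma 2 hold.

## 4 Planting Elements of the Optimum

Call the outcome of the fractional phase *tight* if $F(y^0)\le\tau+\tau^2$ and $\mu\le\tau$. In the tight case, Lemma 1 gives
$$W\le1+2\tau,\qquad |O'|\le W/\beta\le 2/\beta.\tag{8}$$

**The planted walk:** This process is used only in the analysis. The *window* is the set of steps with $\tau\le t<\tau+\tau^2$. The sum of $\delta/t$ over the window is at most $\tau$. A step is *active* if all of the following hold:

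- we are in the tight case, and the step is in the window;
- fewer than $L$ planted swaps have been made;
- $\Gamma\le Kn$.

In an active step each $j\in J$ has $u_j+n^{-2}\ge1/(Kn)$, and hence $u_j\ge n^{-2}$. Thus
$$\sum_{j\in J}1/u_j\le2Kn.\tag{9}$$
In such a step we put, for every cheap pair $(i,j)$ with $j\in J$,
$$r_{ij}=\frac{\delta\rho}{t}\cdot\frac{q_{ij}}{u_j}.$$
In all other cases $r_{ij}=0$. Note that $\sum r_{ij}\le1/4$.

The planted walk is SwapWalk with $p_{ij}+r_{ij}$ in place of $p_{ij}$. A selected pair is labelled *planted* with probability $r_{ij}/(p_{ij}+r_{ij})$, and *ordinary* otherwise. So an ordinary swap $(i,j)$ has probability $p_{ij}$, and in an active step each $j\in J$ enters by a planted swap with probability $\delta\rho/t$.

Let $T$ be the set of elements of $S$ whose latest entry was planted. Then $T\subseteq O\cap\Pi$ and $|T|\le L$. Moreover $T=\emptyset$ while $t\le\tau$. So Lemma 2(ii) applies to $T$ in every good step.

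**The potential:** Put $z=t\mathbf 1_S\vee\mathbf 1_T$ and
$$a=G(t\mathbf 1_S),\qquad b=G(z),\qquad w'=\nabla G(z)\le w,\qquad h=w(O\cap S).$$
By (1),
$$(1-t)\,w'(T)\le b-a\le h.\tag{10}$$
We track
$$\Psi=(1-\theta)a+\theta b,\qquad\text{where }\ \theta=\theta(t)=\tfrac14\,t\,(1-\tau-t).$$

The *drift* of a function of $(t,S,T)$ is its partial derivative in $t$, plus $1/\delta$ times its expected change under the swap at fixed $t$. Here we condition on the history and on the samples of the current step. The first two $t$-derivatives of $\Psi$ are $O(n)$ and $O(n^2)$, and a swap occurs with probability $O(\delta n^3)$. So the expected change of $\Psi$ in a step is $\delta$ times its drift, up to an error $O(\delta^2n^4)=O(\delta n^{-2})$.

**Lemma 3.** *In a good step, the change of level and the ordinary swaps together contribute at least*
$$1-\Psi-\epsilon+\frac{th}4+\frac{\epsilon\Gamma}{2n}-O(n^{-2})$$
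*to the drift of $\Psi$.*

*Proof.* We omit $O(n^{-2})$ terms. By (3), the contribution to the drift of $a$ is at least
$$w(S)+\sum_{j\ne i}q_{ij}(w_j-w_i)=\langle w,x\rangle.$$
By (2) we have $w(O)\ge1-a+th$. So by Lemma 2(i) this contribution is at least $1-a+th-\epsilon+\epsilon\Gamma/n$.

Again by (3), the contribution to the drift of $b$ is at least
$$w'(S\setminus T)+\sum_{j\ne i}q_{ij}\Big(w'_j-\frac{z_i}{t}w'_i\Big)=\sum_{j\notin T}x_jw'_j-\sum_{i\in T}\frac{1-q_{ii}}t\,w'_i.$$
By Lemma 2(ii) and (10), this is at least $1-b-\frac{b-a}{t(1-t)}$.

Combining the two, the contribution to the drift of $\Psi$ is at least
$$1-\Psi+(1-\theta)\Big(th-\epsilon+\frac{\epsilon\Gamma}n\Big)+\Big(\theta'-\frac{\theta}{t(1-t)}\Big)(b-a).$$
We have $\theta'=(1-\tau-2t)/4$ and $\theta/(t(1-t))\le(1-\tau)/4$. So the last term is at least $-t(b-a)/2\ge-th/2$. The claim follows from $0\le\theta\le1/16$. ∎

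**Lemma 4.** *Let $Z=\frac1{81}-2\tau-\frac12m(\Pi)$. In a good active step, the planted swaps contribute at least $\rho(Z-h/9)-O(n^{-2})$ to the drift of $\Psi$.*

*Proof.* We again omit the errors caused by estimation. By (3) and $w'_i\le w_i$, a planted swap $(i,j)$ changes $\Psi$ by at least
$$(1-\theta)t(w_j-w_i)+\theta(w'_j-z_iw_i)=\theta w'_j-\theta tw_j+t(w_j-w_i)-\theta(z_i-t)w_i.$$
The last term vanishes unless $i\in T\subseteq\Pi$, and $\theta\le t/4$. Since the pair is cheap,
$$tw_i+\theta(z_i-t)w_i\le t\sigma_iw_i\le\tfrac98\,tw_j.$$
The change is therefore at least
$$\Big(\theta(1-t)-\frac t8\Big)w_j-\theta(w_j-w'_j)\ \ge\ t\Big(\frac{w_j}9-\frac{w_j-w'_j}4\Big),$$
where we used $\theta(1-t)\ge t(1-5\tau)/4$ in the window. Each $j\in J$ is planted with probability $\delta\rho/t$. So the contribution to the drift is at least
$$\rho\Big(\frac{w(J)}9-\frac{w(J)-w'(J)}4\Big).\tag{11}$$

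We now bound the two terms in (11). By (1), tightness and (8),
$$b\le F(y^0)+tW+m(T)\le3\tau+m(\Pi).$$
By (2) we have $1-b\le w'(O)\le w(O)\le W$. Hence
$$w(J)-w'(J)\le w(O)-w'(O)\le W-1+b\le5\tau+m(\Pi).$$

An element $j\in O\setminus J$ lies in $O\setminus O'$, or lies in $S$, or has $\hat w_j<\frac89\sigma_{\pi(j)}\hat w_{\pi(j)}$. The first two kinds have total $w$-weight at most $\mu+h$. Since $\pi$ is injective, the third kind has weight at most $\frac89(w(S)+w(\Pi))\le\frac89(W+m(\Pi))$. Thus
$$w(J)\ge1-b-\mu-h-\tfrac89\big(W+m(\Pi)\big)\ge\tfrac19-6\tau-2m(\Pi)-h.$$
Substituting both bounds in (11) proves the lemma. ∎

**Lemma 5.** *The output of the planted walk has expected value at least $1-1/e+5\epsilon$.*

*Proof.* First suppose that we are in the tight case, and consider a good step in the window. Let $\chi$ be the indicator that $L$ planted swaps have already been made. We claim that the drift of $\Psi$ is at least
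$$1-\Psi-\epsilon+\rho(Z-\chi)-O(n^{-2}).\tag{12}$$
There are three cases.

- If the step is active, (12) follows from Lemmas 3 and 4, because $\rho\le\tau\le t$.
- If $\Gamma>Kn$, it follows from Lemma 3, because $\epsilon\Gamma/(2n)\ge\rho/2\ge\rho Z$.
- If $\chi=1$, it follows from Lemma 3, because $Z-\chi<0$.

By (5) we have $\langle m,x\rangle\le W+O(n^{-3})$ in every step, good or not. Summing the expected $m$-weight of the entering elements shows that, throughout the window,
$$\mathbf E\,m(\Pi)\le\tau\big(W+O(n^{-3})+\rho W\big)\le2\tau.$$
By (8), the expected number of planted swaps is at most $\tau\rho|O'|\le\tau L$. Markov's inequality gives $\mathbf E\chi\le\tau$. Hence $\mathbf E(Z-\chi)\ge\frac1{81}-4\tau\ge\frac1{100}$.

Let $d_t=1-\mathbf E\Psi$ at level $t$. A step fails to be good with probability at most $e^{-n}$, and $\Psi$ and $Z$ are $O(n)$ in absolute value. The effect of such steps is thus absorbed by the error term. In both the tight and the non-tight case, Lemma 3 gives
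$$d_{t+\delta}\le(1-\delta)\,d_t+\delta\big(\epsilon+O(n^{-2})\big)\tag{13}$$
at every level where no step can be active. At the remaining levels, namely the window in the tight case, (12) gives (13) with a further $\delta\rho/100$ subtracted on the right.

At the initial level we have $d_t\le1-F(y^0)\le e^{-\tau}+2\epsilon$ by Lemma 1. The product of all the factors $1-\delta$ lies between $1/3$ and $e^{-(1-\tau)+n^{-2}}$. In the tight case, the window lowers the final bound by at least $\rho\tau^2/300=10\epsilon$. Therefore
$$d_{1-\tau}\le1/e+3\epsilon+O(n^{-2})-10\epsilon\le1/e-5\epsilon.$$

In the non-tight case, the initial bound improves by at least $30\epsilon$. Indeed, if $F(y^0)>\tau+\tau^2$, then $1-F(y^0)\le e^{-\tau}-\tau^2$. If $\mu>\tau$, then Lemma 1 gains $(1-e^{-\tau})\rho\mu\ge\rho\tau^2/2=1500\epsilon$. So (13) gives the same bound on $d_{1-\tau}$.

Finally, $\theta(1-\tau)=0$, so at the end $\Psi=G((1-\tau)\mathbf 1_S)$. The lemma follows from (7). ∎

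It remains to pass from the planted walk to the real one.

**Lemma 6.** *If an event concerning the output has probability $P$ under the planted walk, then it has probability at least $P^2\exp(-4K^3\epsilon^2n)$ under SwapWalk.*

*Proof.* Label the swaps of SwapWalk by the same rule as in the planted walk: compute $r$ from the labelled history, and call a selected pair planted with probability $r_{ij}/(p_{ij}+r_{ij})$. The labels do not affect SwapWalk. The two processes now differ only in the conditional probabilities with which a pair is selected. Also, $r_{ij}>0$ implies $p_{ij}>0$. Let $\Lambda$ be the likelihood ratio of the planted walk with respect to SwapWalk.

Under SwapWalk, the factor that one selection contributes to $\Lambda$ has conditional second moment
$$1+\sum\frac{r_{ij}^2}{p_{ij}}+\frac{(\sum r_{ij})^2}{1-\sum p_{ij}}\ \le\ 1+2\sum\frac{r_{ij}^2}{p_{ij}}.$$
The inequality uses Cauchy–Schwarz and $\sum p_{ij}\le1/2$. The last sum is zero unless the step is active. In an active step, (9) gives
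$$\sum\frac{r_{ij}^2}{p_{ij}}=\frac{\delta\rho^2}t\sum_{j\in J}\frac1{u_j}\le\frac\delta t\cdot2K^3\epsilon^2n.$$
These bounds hold for every history. Multiplying them over the window gives $\mathbf E\Lambda^2\le\exp(4K^3\epsilon^2n)$ under SwapWalk. For the event $E$ in question, Cauchy–Schwarz gives $P^2=(\mathbf E[\Lambda\mathbf 1_E])^2\le\mathbf E\Lambda^2\cdot\Pr[E]$. ∎

*Proof of Theorem 1.* Every independent set has value at most $2$. By Lemma 5, the planted walk therefore outputs a set of value at least $1-1/e+2\epsilon$ with probability at least $\epsilon$. By Lemma 6, SwapWalk does so with probability at least $\epsilon^2\exp(-4K^3\epsilon^2n)$.

Run the fractional phase once. Then run SwapWalk independently $\lceil n\epsilon^{-2}\exp(4K^3\epsilon^2n)\rceil$ times, and keep the best output. The total failure probability is at most $2e^{-n}\le2^{-n}$. Undoing the scaling, the value obtained is at least
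$$(1-1/e+2\epsilon)(1-n^{-2})\,\mathrm{OPT}\ge(1-1/e+\epsilon)\,\mathrm{OPT}.$$
There are polynomially many values of $v$, and each run has polynomially many steps. A step takes time polynomial in $n^5\tau^{-L}$, where $L=O(1+\epsilon^2n)$. The total time is $n^{O(1)}\exp(O(\epsilon^2n))$. ∎

## 5 A Matching Lower Bound

*Proof of Theorem 2.* Let $k=\lfloor\epsilon n/25\rfloor$. If $k=0$, the stated bound exceeds $1$, so assume $k\ge1$. We use the uniform matroid of rank $k$. Put $\ell=\lfloor\epsilon k\rfloor$ and $\kappa=k-\ell\ge1$. For integers $s\ge0$ define
$$\phi(s)=\begin{cases}(1+1/\kappa)^{-s},&s\le k,\\ (1+1/\kappa)^{-k}\,\big(1-(s-k)/\kappa\big)^+,&s\ge k.\end{cases}$$
The differences $D(s)=\phi(s)-\phi(s+1)$ are nonnegative and nonincreasing, and $D(s)\ge\phi(s+1)/\kappa$. Moreover $\phi(s)=0$ for $s\ge2k$.

**The instance:** Let $O$ be a uniformly random $k$-subset of $N$. For a set $A$ with $\alpha=|A\cap O|$ and $\gamma=|A\setminus O|$, put
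$$f(A)=\begin{cases}1-\phi(\alpha+\gamma),&\alpha\le\ell,\\ 1-\phi(\ell+\gamma)\,(k-\alpha)/\kappa,&\alpha\ge\ell.\end{cases}$$
Then $f(\emptyset)=0$ and $f(O)=1=\mathrm{OPT}$. The marginal value of a new element is as follows.

- For an element outside $O$, it is $D(\alpha+\gamma)$ if $\alpha\le\ell$, and $D(\ell+\gamma)(k-\alpha)/\kappa$ if $\alpha\ge\ell$.
- For an element of $O$, it is $D(\alpha+\gamma)$ if $\alpha<\ell$, and $\phi(\ell+\gamma)/\kappa$ if $\alpha\ge\ell$.

Both are nonnegative and nonincreasing in $\alpha$ and $\gamma$. For the second, the passage from $\alpha=\ell-1$ to $\alpha=\ell$ uses $D(s)\ge\phi(s+1)/\kappa$. So $f$ is monotone and submodular.

**Hiding the optimum:** Call $A$ *revealing* if $|A|<3k$ and $|A\cap O|>\ell$. Every other set has $f(A)=1-\phi(|A|)$. For $|A|\ge3k$ this holds because $\gamma\ge2k$. Since $\ell+1>\epsilon k$, a fixed set is revealing with probability at most
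$$\binom{3k}{\ell+1}\Big(\frac kn\Big)^{\ell+1}\le\Big(\frac{3ek}{\epsilon n}\Big)^{\ell+1}\le e^{-\epsilon k}\le\exp(1-\epsilon^2n/25).$$
A feasible set that is not revealing has value at most
$$1-\phi(k)\le1-e^{-k/\kappa}\le1-\frac1e+\frac{\ell}{e\kappa}<1-\frac1e+\epsilon.$$

Fix the random bits of the algorithm, and run it on the function $1-\phi(|A|)$. Its queries and its output form at most $Q+1$ sets that do not depend on $O$. If none of them is revealing, the run on $f$ is identical and misses the ratio $1-1/e+\epsilon$. A union bound gives the stated success probability on average over $O$, and hence for some $O$. ∎

## 6 Conclusions

In the value oracle model, the cost of the ratio $1-1/e+\epsilon$ under a matroid constraint is $\exp(\Theta(\epsilon^2n))$, up to polynomial factors. The lower bound uses a uniform matroid, so general matroids are no harder at this scale.

Our constants in the exponent are far apart, and we do not know whether the best constant is the same for uniform and for general matroids. We also do not know whether sums of weighted rank functions, given term by term as in [3], admit a polynomial-time surplus of larger order than $\sqrt{\log n/n}$. Theorem 2 does not exclude this.
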